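# Coincidence sets of mixed control-state and state constrained elliptic control problems under a sign condition: cubic growth, size of the free boundary, and a posteriori approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The a posteriori error analysis of state constrained control problems and of their Lavrentiev regularizations makes use of approximations of the unknown coincidence set. Their justification requires information about the free boundary of a fourth order obstacle problem. We provide it for distributed control of $-\Delta+c$ in two and three dimensions. We assume a Slater point and work in an interior subdomain where the data are smooth and satisfy an explicit sign condition. Nothing is assumed about the shape of the coincidence set. Uniformly for small Lavrentiev parameters $\varepsilon\ge0$, and on scales above a multiple of $\sqrt\varepsilon\,|\log\varepsilon|$, the gap in the constraint grows at least cubically, and the set where it lies strictly between $0$ and $r^3$ has measure $O(r)$. Both exponents are sharp. For pure state constraints, the coincidence set has locally finite perimeter, the free boundary has codimension at least one, and the multiplier dominates a multiple of the perimeter measure. As a consequence, any approximation of state and control with $L^2$-error at most $E$ determines the coincidence set locally up to a set of measure $O(E^{2/3}+\sqrt\varepsilon\,|\log\varepsilon|)$.

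## 1 Introduction

A pointwise state constraint $y\le\psi$ in an elliptic control problem leads to a measure-valued multiplier, and is therefore often replaced by the mixed constraint $\varepsilon u+y\le\psi$ (cf., e.g., [14]). Hoppe and Kieweg [12] derived residual-type a posteriori estimates for this Lavrentiev regularization whose constants do not depend on $\varepsilon$. Their upper bound contains a consistency error which they estimate in terms of the exact coincidence set. Following [13], they approximate this set by thresholding a computed version of the gap $w=\psi-y-\varepsilon u$. The accuracy of such a procedure depends on how slowly $w$ can detach from zero and on how large the free boundary can be. These questions are not addressed in [12].

For the second order obstacle problem, the answers are classical. Under a sign condition on the data, the gap grows quadratically, the coincidence set has locally finite perimeter, and the free boundary has locally finite surface measure [4, 6]. Error estimates for discrete free boundaries [5, 16] and a posteriori barrier sets [17] rest on such properties. A state constrained control problem, however, is an obstacle problem of fourth order, for which there is no comparison principle. The regularity of its solutions has been studied in [7, 8, 10]. In the plane, the free boundary lies on a $C^1$ curve near points where $\Delta w>0$ [7]. For the zero obstacle, it is of class $C^{1,\gamma}$ if the solution is almost one-dimensional and the non-coincidence set is non-tangentially accessible [1]. The description of the multiplier in [3] presupposes a regular coincidence set. Without such hypotheses, we are not aware of an earlier proof even that the free boundary has Lebesgue measure zero.

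In this paper, we prove fourth order counterparts of the classical growth and measure estimates, uniformly in $\varepsilon$. Let the dimension be $n\in\{2,3\}$, let a Slater point exist, and consider an interior region where the data are smooth and the function $f$ in (2.2) is positive. For the Poisson equation with a constant bound $\psi$ and no shift control, positivity means that the desired state exceeds the bound. For small $\varepsilon\geq 0$ and small $r\ge C\sqrt\varepsilon\,|\log\varepsilon|$, we show in this region that

$$\sup_{B_r(x)}w\gtrsim r^3\quad\text{if }x\in\overline{\{w>0\}},\qquad |\{0<w<r^3\}|\lesssim r,$$

and that the $r$-neighborhood of the free boundary has measure $O(r|\log r|)$. For $\varepsilon=0$, the coincidence set has locally finite perimeter there.

The proof uses the Lavrentiev regularization even when only $\varepsilon=0$ is of interest. The regularized gap $z=(I+\varepsilon A)^{-1}w$, where $A=-\Delta+c$, is strictly positive, and $\Delta z/z$ satisfies a second order differential inequality *across* the free boundary. This permits a gradient estimate in the manner of Cheng and Yau [9]. A related inequality for entire solutions of $\Delta^2z=-z^{-q}$ was obtained in [15]. The exponent three then comes from a maximum principle, of the kind known for $P$-functions [19], for a perturbation of the quotient $|\nabla z|/(z^{1/3}\Delta z)$.

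Section 2 contains the control problem, the assumptions, and the regularized gap. The pointwise estimates are derived in Sect. 3. In Sect. 4, we prove the main result on growth and measure and draw the consequences for pure state constraints. Section 5 deals with the approximation of the coincidence set from computed solutions. Two examples in Sect. 6 show that the exponents are sharp and that the sign condition cannot be omitted.

## 2 The control problem and the regularized gap

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain whose boundary consists of a Dirichlet part $\Gamma_D$ and a Neumann part $\Gamma_N$. Let $A:=-\Delta+c$ with a constant $c\ge0$, where $c>0$ or $\Gamma_D$ has positive surface measure. We write $y=Gu$ for the weak solution of $Ay=u$ with homogeneous boundary conditions. The operator $G$ is self-adjoint and nonnegative on $L^2(\Omega)$, and it is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ by Stampacchia's truncation method [20].

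Given $y^d,u^d\in L^2(\Omega)$, $\psi\in L^\infty(\Omega)$, $\alpha>0$ and $\varepsilon\ge0$, we consider

$$\min\ J(u):=\frac12\|y-y^d\|_{0,\Omega}^2+\frac\alpha2\|u-u^d\|_{0,\Omega}^2\quad\text{subject to}\quad y=Gu,\quad w:=\psi-y-\varepsilon u\ge0. \tag{2.1}$$

The following assumptions are in force in Sects. 2–5.

**(A1)** There are $\hat u\in L^\infty(\Omega)$ and $\tau>0$ with $G\hat u\le\psi-\tau$ in $\Omega$.

**(A2)** On an open set $\omega\subset\Omega$, we have $y^d\in C^1(\omega)$, $u^d\in C^3(\omega)$, $\psi\in C^4(\omega)$, and

$$f:=Au^d-A^2\psi+\alpha^{-1}(y^d-\psi)>0\quad\text{in }\omega. \tag{2.2}$$

Problem (2.1) has a unique solution, to which we attach the index $\varepsilon$ only when necessary. For $\varepsilon>0$, the operator $\varepsilon I+G$ is an isomorphism of $L^2(\Omega)$. Hence there is a multiplier $\sigma\in L^2(\Omega)$ with (cf. [12, Theorem 2.1])

$$p=G(y-y^d+\sigma),\qquad p+\alpha(u-u^d)+\varepsilon\sigma=0,\qquad\sigma\ge0,\qquad\sigma w=0. \tag{2.3}$$

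We set $M:=I+\varepsilon A$ and $L:=A^2+\alpha^{-1}I$. Elimination of $p$ gives

$$\alpha^{-1}M\sigma=Au^d+\alpha^{-1}y^d-Ly\quad\text{in }\mathcal D'(\Omega). \tag{2.4}$$

Moreover, (2.3) implies

$$w=\Phi_+,\qquad\alpha^{-1}\varepsilon^2\sigma=(-\Phi)_+,\qquad\text{where }\Phi:=\psi-y-\varepsilon u^d+\alpha^{-1}\varepsilon p. \tag{2.5}$$

Since $y,p\in H^2_{\rm loc}(\Omega)$ are continuous, $\sigma$ and $u$ are locally bounded in $\omega$. Therefore $\Phi\in W^{2,s}_{\rm loc}(\omega)$ for all $s<\infty$, and $w,\sigma$ are locally Lipschitz in $\omega$. For $\varepsilon=0$, the gap $w\in H^2_{\rm loc}(\omega)$ is continuous as well. We define the non-coincidence set, the coincidence set, and the free boundary by

$$\mathcal I:=\{x\in\omega\mid w(x)>0\},\qquad\mathcal A:=\omega\setminus\mathcal I,\qquad\mathcal F:=\omega\cap\partial\mathcal I.$$

For $\varepsilon=0$, we take (2.4) as the definition of $\sigma$, which gives the restriction to $\Omega$ of the usual multiplier. Compactly supported variations of $y$ show that $\sigma$ is a nonnegative measure vanishing on $\mathcal I$. In the interior of $\mathcal A$ we have $\sigma=\alpha f$. Thus (2.2) is the strict form of an inequality that necessarily holds there.

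**Lemma 2.1** *The norms $\|u_\varepsilon\|_{0,\Omega}$ and $\varepsilon\|\sigma_\varepsilon\|_{0,\Omega}$ are bounded for small $\varepsilon>0$. As $\varepsilon\to0$, we have $u_\varepsilon\to u_0$ in $L^2(\Omega)$ and $y_\varepsilon\to y_0$ in $L^\infty(\Omega)$.*

*Proof* The argument is standard (cf. [14]). For small $\varepsilon$, the control $\hat u$ is feasible, which bounds $u_\varepsilon$. Testing $\varepsilon\sigma+G\sigma=-G(y-y^d)-\alpha(u-u^d)$ with $\sigma$ bounds $\varepsilon\sigma$.

Let $u^k\in L^\infty(\Omega)$ converge to $u_0$ in $L^2(\Omega)$. For $t\in(0,1)$ and $k$ large, $(1-t)u^k+t\hat u$ is feasible for all small $\varepsilon$. Hence $\limsup J(u_\varepsilon)\le J(u_0)$. Weak limit points of $u_\varepsilon$ are feasible for $\varepsilon=0$, so uniqueness and the strong convexity of $J$ give the convergence. □

The next lemma expresses that $M$ couples points only over distances of order $\sqrt\varepsilon$. We write $\langle\cdot\rangle_B$ for the mean value over $B$.

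**Lemma 2.2** *Let $\varepsilon>0$ and $a\in\mathbb R$, and let $\Psi\in C(\overline{B_\rho(x)})$ satisfy $M\Psi\le(1+\varepsilon c)a$ in the sense of distributions. Then*

$$\Psi(x)\le a+C_n\,e^{-\rho/(2\sqrt\varepsilon)}\,\langle(\Psi-a)_+\rangle_{B_\rho(x)}.$$

*Proof* We may assume $x=0$, $a=0$ and, by mollification, that $\Psi$ is smooth. Then $\Delta\Psi\ge k^2\Psi$ with $k^2=\varepsilon^{-1}+c$. Let $m(s)$ and $j(s)$ be the means of $\Psi$ and $e^{kx_1}$ over $\partial B_s$. We have $(s^{n-1}j^2(m/j)')'\ge0$, whence $m\ge\Psi(0)j$. Integrate over the radii and use $\langle e^{kx_1}\rangle_{B_\rho}\ge C_n^{-1}e^{k\rho/2}$. □

We fix open sets $\omega'\Subset\omega_2\Subset\omega_1\Subset\omega_0\Subset\omega$ and a function $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\omega_0$. Constants, including those hidden in $\lesssim$, may depend on the data and on these choices, but not on $\varepsilon$. We always assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is reduced finitely many times. A statement holds *locally* if it holds on each compact subset of $\omega_2$, with constants and smallness thresholds that may depend on that subset.

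For $\varepsilon>0$, the inverse of $M$ on $\mathbb R^n$ is the convolution with a positive kernel of mass $(1+\varepsilon c)^{-1}$. We define the *regularized gap*

$$z:=M^{-1}(\zeta w).$$

It belongs to $W^{3,s}(\mathbb R^n)$ for $1<s<\infty$, and hence to $C^2(\mathbb R^n)$.

**Lemma 2.3** *There is $\lambda>0$, independent of $\varepsilon$, such that in $\omega_1$*

$$0\le z\lesssim1,\qquad|z-(\psi-y)|+|Az-(A\psi-u)|\lesssim\varepsilon, \tag{2.6}$$

$$Mz=w,\qquad\alpha^{-1}M\sigma=Lz+F,\qquad\lambda\le F\lesssim1, \tag{2.7}$$

*with some $F\in C^1(\omega_1)$. In particular, $z\in C^4(\mathcal I\cap\omega_1)$.*

*Proof* Set $\psi_\varepsilon:=M^{-1}(\zeta\psi)$ and $e:=z+y-\psi_\varepsilon$. Then $Me=0$ in $\omega_0$, and $e$ is bounded in $L^2(\omega_0)$ by Lemma 2.1. Lemma 2.2, applied to $\pm e$, yields $|e|\lesssim\varepsilon^3$ in $\omega_1$. Since $Ae=-e/\varepsilon$ and $\psi_\varepsilon-\zeta\psi=-\varepsilon M^{-1}A(\zeta\psi)$ with $\zeta\psi\in C^4_c$, we obtain (2.6).

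Inserting $y=\psi_\varepsilon+e-z$ into (2.4) gives the second equation in (2.7) with

$$F=Au^d+\alpha^{-1}y^d-M^{-1}L(\zeta\psi)-(\varepsilon^{-2}+\alpha^{-1})e.$$

This function is of class $C^1$ and converges to $f$ uniformly in $\omega_1$ as $\varepsilon\to0$. In $\mathcal I\cap\omega_1$ we have $Lz=-F$, so interior regularity gives the last assertion. □

If $\zeta w\equiv0$, then $\omega_0\subset\mathcal A$ and $z=0$. In this case Theorem 4.1 is trivial and Lemma 5.2 follows from (2.6). We therefore assume from now on that $\zeta w\not\equiv0$, so that $z>0$ everywhere.

## 3 Pointwise estimates for the regularized gap

Throughout this section $\varepsilon>0$. The model for the following estimates is the profile $z=(x_1)_+^3$, for which $z^{1/3}$ and $|\nabla z|^{1/2}$ are multiples of $\Delta z$.

**Theorem 3.1** *There is a constant $K\ge1$, independent of $\varepsilon$, such that $V:=\Delta z+Kz$ satisfies*

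$$z\le V,\qquad|\nabla z|^2\le4zV\quad\text{in }\omega_2. \tag{3.1}$$

*Moreover, locally*

$$-\Delta\sqrt z\lesssim1, \tag{3.2}$$

$$z^{1/3}\lesssim V+\sqrt\varepsilon,\qquad|\nabla z|\lesssim V(V+\sqrt\varepsilon). \tag{3.3}$$

The proof occupies Lemmas 3.2–3.6. We use the notation

$$\theta:=\log z,\qquad g:=|\nabla\theta|^2,\qquad q:=\Delta z/z=\Delta\theta+g.$$

**Lemma 3.2** *For $\beta>0$, let $U:=\beta g-q$ and $B:=D^2\theta+\beta\nabla\theta\otimes\nabla\theta$. Then $U$ is locally Lipschitz, and in $\mathcal D'(\omega_1)$*

$$\Delta U+(2+2\beta)\nabla\theta\cdot\nabla U\ge2\beta|B|^2-2\beta^3g^2+1_{\mathcal I}(q^2-2cq). \tag{3.4}$$

*Proof* By (2.5) and $Mz=w$,

$$q=\varepsilon^{-1}+c-\varepsilon^{-1}(\Phi/z)_+.$$

Thus $q$ is locally Lipschitz, with $q=\varepsilon^{-1}+c$ and $\nabla q=0$ a.e. on $\mathcal A$. Kato's inequality $\Delta v_+\ge1_{\{v>0\}}\Delta v$, applied to $v=\Phi/z\in W^{2,s}_{\rm loc}$, gives $\Delta q\le1_{\mathcal I}\Delta q$. Here the right-hand side is understood pointwise.

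On $\mathcal I$, the equation $Lz=-F$ implies $\Delta^2z\le2c\Delta z$, while $\Delta^2z=z(\Delta q+2\nabla\theta\cdot\nabla q+q^2)$. Hence

$$\Delta q+2\nabla\theta\cdot\nabla q\le-1_{\mathcal I}(q^2-2cq)\quad\text{in }\mathcal D'(\omega_1).$$

We combine this with Bochner's identity $\Delta g=2|D^2\theta|^2+2\nabla\theta\cdot\nabla(q-g)$ and substitute $\nabla q=\beta\nabla g-\nabla U$. The left-hand side of (3.4) is then at least

$$2\beta|D^2\theta|^2+2\beta^2\nabla\theta\cdot\nabla g+1_{\mathcal I}(q^2-2cq).$$

Since $\nabla g=2D^2\theta\,\nabla\theta$, completing the square gives (3.4). □

We shall use the following barrier twice. On a ball $B_R(x_0)$ of fixed radius, and for $\Lambda\ge1$, the function $H(x):=\Lambda R^4(R^2-|x-x_0|^2)^{-2}$ satisfies

$$H\ge\Lambda=H(x_0),\qquad|\nabla H|\lesssim\Lambda^{-1/2}H^{3/2}\le\Lambda^{-1}H^2,\qquad|\Delta H|\lesssim\Lambda^{-1}H^2. \tag{3.5}$$

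**Lemma 3.3** *There is $K\ge1$, independent of $\varepsilon$, for which (3.1) holds.*

*Proof* Take $\beta=1/4$. Then $\operatorname{tr}B=-(U+g/2)$ and $|B|^2\ge(\operatorname{tr}B)^2/3$. On the open set $\{U>0\}$, (3.4) therefore gives

$$\Delta U+\tfrac52\nabla\theta\cdot\nabla U\ge\tfrac16U^2+\tfrac1{96}g^2-c^2.$$

Let $x_0\in\omega_2$ and $R=\frac12\operatorname{dist}(\omega_2,\partial\omega_1)$. By (3.5) and Young's inequality,

$$\Delta H+\tfrac52\nabla\theta\cdot\nabla H\lesssim\Lambda^{-1/2}(H^2+g^2).$$

For a sufficiently large $\Lambda$, independent of $\varepsilon$, the function $U-H$ is thus a weak subsolution for $\Delta+\frac52\nabla\theta\cdot\nabla$ on $O:=\{U>H\}\Subset B_R(x_0)$. It vanishes on $\partial O$, and the drift is bounded on $O$. The weak maximum principle [11, Theorem 8.1] shows that $O$ is empty. Hence $0\le g\le4(q+\Lambda)$ at $x_0$, and we take $K:=\Lambda+1$. □

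The function $V$ may have a kink along $\mathcal F$. It is removed by adding the multiplier:

$$W:=V+\alpha^{-1}\varepsilon\sigma.$$

Note that $W\ge V$, with equality on $\mathcal I$. With $K':=K+c$, we have $Az=K'z-V$. Hence, in $\omega_2$,

$$(1+\varepsilon K')z=w+\varepsilon V,\qquad\text{and in particular}\quad z\le\varepsilon V\ \text{ on }\mathcal A. \tag{3.6}$$

We assume $\varepsilon_0K'\le1$.

**Lemma 3.4** *Locally, we have*

$$\tfrac12\lambda\varepsilon\le W\lesssim1,\qquad|\Delta W-\alpha^{-1}\sigma|\lesssim1,\qquad MW\le V+C\varepsilon, \tag{3.7}$$

*and the integrals of $\sigma$ and $|\Delta W|$ are bounded uniformly in $\varepsilon$. Furthermore, there is $V_0>0$, independent of $\varepsilon$, such that*

$$\Delta V\le-\lambda/2\quad\text{on }\mathcal I\cap\omega_2\cap\{V\le V_0\}. \tag{3.8}$$

*Proof* Applying $A$ to $W=K'z-Az+\alpha^{-1}\varepsilon\sigma$ and using (2.7), we find

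$$AW=F_1-K'V-\alpha^{-1}\sigma,\qquad F_1:=F+(\alpha^{-1}+K'^2)z,\qquad\lambda\le F_1\lesssim1.$$

Consequently,

$$\Delta W=\alpha^{-1}\sigma+cW+K'V-F_1,\qquad MW=(1-\varepsilon K')V+\varepsilon F_1.$$

The first identity yields (3.8) and $\Delta W\ge-C$. By (2.6) and Lemma 2.1, $W$ is bounded in $L^2(\omega_2)$, so the mean value inequality gives $W\lesssim1$ locally. The bound for $\Delta W-\alpha^{-1}\sigma$ follows. Testing it with a cut-off function bounds the integrals of $\sigma\ge0$, and hence of $|\Delta W|$.

The second identity gives $\lambda\varepsilon\le MW\le V+C\varepsilon$. Since $W>0$, Lemma 2.2 with $\Psi=-W$, $a=-\lambda\varepsilon/(1+\varepsilon c)$ and a fixed radius gives $W\ge\lambda\varepsilon/2$. □

**Lemma 3.5** *The estimate (3.2) holds locally.*

*Proof* Take $\beta=1/2$ in Lemma 3.2 and set $T:=\sqrt z\,U=-2\Delta\sqrt z$. The product rule gives

$$\Delta T+2\nabla\theta\cdot\nabla T=\sqrt z\,\big(\Delta U+3\nabla\theta\cdot\nabla U+gU-\tfrac12U^2\big).$$

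Using (3.4) and $q=g/2-U$, we obtain

$$\Delta T+2\nabla\theta\cdot\nabla T\ge\sqrt z\,\big(|B|^2+\tfrac12U^2-1_{\mathcal A}q^2-1_{\mathcal I}2cq\big).$$

Almost everywhere on $\mathcal A\cap\{T>0\}$, we have $g>2q>0$ and $\nabla U=D^2\theta\,\nabla\theta$. Therefore

$$B_*:=\frac{\nabla\theta\cdot B\nabla\theta}{g}=\frac{\nabla\theta\cdot\nabla T}{g\sqrt z}+\frac g4+\frac q2\ge\frac{\nabla\theta\cdot\nabla T}{g\sqrt z}+q.$$

Since $|B|^2\ge B_*^2\ge2qB_*-q^2$, it follows that $\sqrt z\,(|B|^2-q^2)\ge(2q/g)\nabla\theta\cdot\nabla T$ on this set. Moreover, $zq\le V\lesssim1$ locally. Thus, on $\{T>0\}$,

$$\Delta T+\mathbf b\cdot\nabla T\ge z^{-1/2}\big(\tfrac12T^2-C\big),\qquad\mathbf b:=\big(2-1_{\mathcal A}\,2q/g\big)\nabla\theta.$$

By (3.1) and (3.7), $|\mathbf b|\le2|\nabla\theta|\lesssim z^{-1/2}$. As $z\lesssim1$, (3.5) gives $\Delta H+\mathbf b\cdot\nabla H\lesssim z^{-1/2}\Lambda^{-1}H^2$. The comparison argument of Lemma 3.3 now shows that $T(x_0)\le\Lambda$ for a sufficiently large $\Lambda$. □

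The next lemma is the central step.

**Lemma 3.6** *Let $Z:=z+\varepsilon^{3/2}$. Then, locally,*

$$|\nabla z|\lesssim VZ^{1/3},\qquad Z^{1/3}\lesssim V+\sqrt\varepsilon. \tag{3.9}$$

*Proof* Let $\chi\in C_c^\infty(\omega_2)$ with $0\le\chi\le1$.

*First estimate.* Set $P:=|\nabla z|/(VZ^{1/3})$. Let the continuous function $\chi P$ attain its maximum $P_0$ at $x_0$. We have to bound $P_0$, and may assume that it is large. By (3.1),

$$P^2V\le4zZ^{-2/3}\le4Z^{1/3}\lesssim1. \tag{3.10}$$

On $\mathcal A$, the first inequality and (3.6) give $P^2\le4\varepsilon Z^{-2/3}\le4$. Hence $x_0\in\mathcal I$. By (3.10) we also have $V(x_0)\le V_0$, so that (3.8) applies. Near $x_0$, the function $\log(\chi P)$ is of class $C^2$.

Choose coordinates such that $\nabla z(x_0)=(N,0,\dots,0)$ with $N>0$. At $x_0$, put

$$a:=\frac{\partial_1V}V,\quad b:=\frac NZ,\quad h:=\frac{\partial_{11}z}N,\quad k:=\frac VN,\quad\varrho:=\frac{Kz}N,\quad m:=-\frac{\partial_1\chi}\chi.$$

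Then $\Delta z/N=k-\varrho$, and the condition $\partial_1\log(\chi P)=0$ reads

$$h-a=b/3+m. \tag{3.11}$$

Since $n-1\le2$, we have at $x_0$

$$\begin{aligned}
\Delta\log|\nabla z|&=N^{-2}\sum_{i,j\ge2}(\partial_{ij}z)^2-h^2+N^{-1}\partial_1\Delta z\ \ge\ \tfrac12(k-\varrho-h)^2-h^2+ka-K,\\
-\Delta\log V&\ge a^2+\frac\lambda{2V},\\
-\Delta\log Z&=b^2-\frac{\Delta z}Z\ \ge\ b^2-kb.
\end{aligned}$$

Introduce $X:=k-2(h-a)$ and $Y:=2a-h$, so that $k-h=X-Y$. By (3.11),

$$-h^2+ka+a^2+\tfrac13(b^2-kb)=XY+mX-\tfrac43mb-m^2.$$

The indefinite product $XY$ is absorbed by the contribution of the tangential second derivatives:

$$\tfrac12(X-Y-\varrho)^2+XY+mX=\tfrac12(X+m-\varrho)^2+\tfrac12(Y+\varrho)^2-\tfrac12(m-\varrho)^2.$$

Since $|m|\lesssim\chi^{-1}$ and $|\Delta\log\chi|\lesssim\chi^{-2}$, we arrive at

$$0\ge\Delta\log(\chi P)\ge\frac\lambda{2V}-C\big(\chi^{-2}+\chi^{-1}b+\varrho^2\big).$$

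We multiply by $V$. From (3.10), $N=PVZ^{1/3}$ and $z\le V$, we get

$$V\chi^{-2}\lesssim P_0^{-2},\qquad\frac{Vb}\chi=\frac{PV^2}{\chi Z^{2/3}}\le\frac{16}{\chi P^3}\le16P_0^{-3},\qquad V\varrho^2=\frac{K^2z^2}{P^2VZ^{2/3}}\lesssim P_0^{-2}.$$

Thus $\lambda\lesssim P_0^{-2}+P_0^{-3}$, which bounds $P_0$.

*Second estimate.* For small $\vartheta\in(0,1)$, suppose that $\Psi:=\vartheta\chi Z^{1/3}-V-\sqrt\varepsilon$ has a positive maximum. It is attained at some $x_0\in\operatorname{supp}\chi$. On $\mathcal A$, concavity and (3.6) give $Z^{1/3}\le\sqrt\varepsilon+z/(3\varepsilon)\le\sqrt\varepsilon+V$. Hence $x_0\in\mathcal I$, and $V\le\vartheta Z^{1/3}\le V_0$ at $x_0$.

At this point, the first estimate yields $|\nabla Z^{1/3}|\lesssim\vartheta$ and $|\nabla z|^2/Z\lesssim\vartheta V$. For small $\vartheta$, it follows that

$$3Z^{2/3}\Delta Z^{1/3}=V-Kz-\tfrac23|\nabla z|^2/Z\ge-Kz.$$

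Together with (3.8), this gives $\Delta\Psi(x_0)\ge\lambda/2-C\vartheta$. For a sufficiently small $\vartheta$, independent of $\varepsilon$, this is impossible at a maximum. Hence $\Psi\le0$. □

*Proof of Theorem 3.1* Lemmas 3.3 and 3.5 give (3.1) and (3.2), and (3.3) follows from (3.9). □

## 4 Cubic growth and size of the free boundary

We set $r_\varepsilon:=\sqrt\varepsilon\,|\log\varepsilon|$ for $\varepsilon>0$, and $r_\varepsilon:=0$ for $\varepsilon=0$.

**Theorem 4.1** *Let $n\in\{2,3\}$, assume* (A1) *and* (A2)*, and let $\omega'\Subset\omega$ be open. There are $\varepsilon_0>0$, $0<\bar r<\operatorname{dist}(\omega',\partial\omega)$ and $C_*\ge1$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and all $r>0$ with $C_*r_\varepsilon\le r\le\bar r$,*

$$\sup_{B_r(x)}w\ge C_*^{-1}r^3,\qquad x\in\overline{\mathcal I}\cap\omega', \tag{4.1a}$$

$$\big|\{x\in\omega'\mid\operatorname{dist}(x,\mathcal I)<r,\ w(x)<r^3\}\big|\le C_*r, \tag{4.1b}$$

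$$\big|\{x\in\omega'\mid\operatorname{dist}(x,\mathcal F)<r\}\big|\le C_*r|\log r|. \tag{4.1c}$$

The set in (4.1b) contains the points of $\omega'$ with $0<w<r^3$, as well as the coincidence points of $\omega'$ at distance less than $r$ from $\mathcal I$.

We prepare the proof by three lemmas, in which $\varepsilon>0$. A radius $r$ is called *admissible* if $C_0r_\varepsilon\le r\le\bar r$, where $C_0\ge4$ is sufficiently large and $\bar r$ is sufficiently small. In particular, $2\sqrt\varepsilon<r$ and $e^{-r/(2\sqrt\varepsilon)}\le\varepsilon^2\le r^4$. We enlarge the non-coincidence set to

$$\mathcal S:=\{x\in\omega_2\mid w(x)>0\ \text{ or }\ W(x)>\sqrt\varepsilon\}.$$

**Lemma 4.2** *Locally, there is $\kappa\in(0,1)$ such that, for $x\in\mathcal S$ and admissible $r$,*

$$\sup_{B_r(x)}W>\kappa r,\qquad\sup_{B_{4r}(x)}w\gtrsim r^3. \tag{4.2}$$

*Proof* *Step 1: two auxiliary inequalities.* On $\mathcal A$ we have $z\le\varepsilon V$. On $\mathcal I$ we have $V=W\gtrsim\varepsilon$, so that (3.3) gives $z\lesssim V^3+\varepsilon^{3/2}\lesssim(V^2+\sqrt\varepsilon)V$. Hence there is $\mu_0>0$ such that $Kz\le V/2$ wherever $V\le\mu_0$, that is,

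$$V\le2\Delta z\quad\text{wherever }V\le\mu_0. \tag{4.3}$$

Let $\varphi_\rho$ be a standard radial mollifier supported in $B_\rho$. By (3.7), $W\le\varphi_\rho*W+C\rho^2$ and $M(\varphi_\rho*W)\le\varphi_\rho*V+C\varepsilon$. Lemma 2.2 yields

$$W(x')\le\sup_{B_\rho(x')}\varphi_\rho*V+C(\rho^2+\varepsilon)+Ce^{-\rho/(2\sqrt\varepsilon)}\sup_{B_{2\rho}(x')}W. \tag{4.4}$$

*Step 2: halving.* Suppose that $\sqrt\varepsilon\le\mu\le\mu_0$ and $W\le\mu$ on $B_{2\rho}(x')$, where $\rho=\Lambda\mu$. On this ball, $|\nabla z|\lesssim\mu^2$ by (3.3). Hence (4.3) and an integration by parts give $\varphi_\rho*V\lesssim\mu^2/\rho$ on $B_\rho(x')$. By (4.4),

$$W(x')\le C\big(\Lambda^{-1}+(\Lambda^2+1)\mu+e^{-\Lambda/2}\big)\mu.$$

We first fix $\Lambda\ge1$ large and then reduce $\mu_0$, so that $W(x')\le\mu/2$.

*Step 3: growth of $W$.* Let $\kappa:=1/(8\Lambda)$, and suppose that $W\le\kappa r$ on $B_r(x)$. We apply Step 2 with $\mu=2^{-j}\kappa r$, $j=0,1,\dots$, as long as $\mu\ge\sqrt\varepsilon$. Each application reduces the radius by $2\Lambda\mu$, so the total loss is at most $r/2$. Thus $W\le\sqrt\varepsilon$ on $B_{r/2}(x)$. Since $x\in\mathcal S$, it follows that $x\in\mathcal I$.

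Let $Q(s):=\int_{B_s(x)}V$. For $s<r/2$, (4.3) and (3.3) imply

$$Q(s)\le2\int_{\partial B_s(x)}|\nabla z|\le C_1\sqrt\varepsilon\,Q'(s).$$

Therefore $Q(r/4)\lesssim e^{-r/(4C_1\sqrt\varepsilon)}\le\varepsilon^{C_0/(4C_1)}$.

On the other hand, (3.6) and (3.7) give $z(x)\ge\varepsilon V(x)/2\gtrsim\varepsilon^2$, and $|\nabla\sqrt z|\le\sqrt V\lesssim1$ by (3.1). Hence $V\ge z\gtrsim\varepsilon^2$ on a ball around $x$ whose radius is a fixed multiple of $\varepsilon$. This shows $Q(r/4)\gtrsim\varepsilon^{n+2}$, a contradiction if $C_0\ge4C_1(n+3)$ and $\varepsilon_0$ is small.

*Step 4: growth of $w$.* Choose $x'\in B_r(x)$ with $W(x')>\kappa r$, and use (4.4) with $\rho=r$. Since $\varphi_r*V=(\Delta\varphi_r+K\varphi_r)*z$, we get

$$\kappa r\le Cr^{-2}\sup_{B_{3r}(x)}z+Cr^2.$$

Lemma 2.2 and $Mz=w$ give $\sup_{B_{3r}(x)}z\le\sup_{B_{4r}(x)}w+Cr^4$. For small $\bar r$, the second inequality in (4.2) follows. □

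We recall the mean value formula

$$\langle W\rangle_{B_\rho(x)}-W(x)=(k_\rho*\Delta W)(x), \tag{4.5}$$

where $k_\rho\ge0$ is supported in $\overline{B_\rho}$ and has integral $\rho^2/(2n+4)$.

**Lemma 4.3** *Let $\mathcal K\subset\omega_2$ be compact. There is $\Theta\ge1$ such that, for admissible $r$,*

$$\langle W\rangle_{B_{\Theta r}(x)}\ge2r\quad\text{for all }x\in\mathcal K\text{ with }\operatorname{dist}(x,\mathcal S)<r. \tag{4.6}$$

*Moreover, there is a set $\mathcal E_r\subset\mathcal K$ with $|\mathcal E_r|\lesssim r$ such that all these points $x$ outside $\mathcal E_r$ satisfy*

$$W(x)\ge r,\qquad V(x)\ge\tfrac12W(x),\qquad\sup_{B_r(x)}W\lesssim W(x). \tag{4.7}$$

*Proof* Let $R:=2^{n+2}r/\kappa$, and define $\Theta$ by $\Theta r=4R$. The ball $B_{2R}(x)$ contains a ball of radius $R$ centered in $\mathcal S$. From Lemma 4.2, $W\ge0$ and $\Delta W\ge-C$, we obtain

$$2^{n+2}r\le\sup_{B_{2R}(x)}W\le2^n\langle W\rangle_{B_{4R}(x)}+Cr^2. \tag{4.8}$$

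This proves (4.6). Set

$$\mathcal E_r:=\big\{x\in\mathcal K\ \big|\ \langle W\rangle_{B_{4R}(x)}-W(x)>r\ \text{ or }\ \alpha^{-1}\varepsilon\sigma(x)>r/2\big\}.$$

By (4.5), Lemma 3.4 and Chebyshev's inequality, $|\mathcal E_r|\lesssim r+\varepsilon/r\lesssim r$. For $x\notin\mathcal E_r$, (4.6) gives $W(x)\ge r$. Hence $V(x)\ge W(x)/2$ and $\langle W\rangle_{B_{4R}(x)}\le2W(x)$. The last inequality in (4.7) now follows from (4.8). □

It remains to control the points where $z$ is small although $W$ is not. They correspond to lower dimensional contact or near contact.

**Lemma 4.4** *Let $\mathcal K\subset\omega_2$ be compact. For $C_0r_\varepsilon\le t\lesssim1$ and all $\delta>0$,*

$$\big|\{x\in\mathcal K\mid t\le W\le2t,\ V\ge t/2,\ z\le\delta\}\big|\lesssim\sqrt{\delta/t}. \tag{4.9}$$

*Proof* Let $0\le\chi\in C_c^\infty(\omega_2)$ with $\chi=1$ on $\mathcal K$, and put $\mathcal L:=\operatorname{supp}\chi\cap\{t/2<W<4t\}$. Then $\mathcal L\subset\mathcal S$. If $4t\le\bar r$, Lemma 4.3 on $\operatorname{supp}\chi$ gives $\mathcal L\subset\mathcal E_{4t}$. Thus $|\mathcal L|\lesssim t$, which is trivially true for $4t>\bar r$ as well.

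Next, we test the identity

$$\tfrac12\Delta(4t-W)_+^2=1_{\{W<4t\}}|\nabla W|^2-(4t-W)_+\Delta W$$

with a nonnegative cut-off function equal to one on $\operatorname{supp}\chi$. By Lemma 3.4, $\int_{\mathcal L}|\nabla W|^2\lesssim t$. The Cauchy–Schwarz inequality then gives $\int_{\mathcal L}|\nabla W|\lesssim t$.

Estimate (3.2) says that $|\nabla z|^2/(2z)\le\Delta z+C\sqrt z$. Together with (3.1), it implies

$$\Delta\sqrt{z+\delta}\ge\frac{\delta V}{2(z+\delta)^{3/2}}-C,\qquad|\nabla\sqrt{z+\delta}|\le\sqrt W.$$

We test the first inequality with $\chi\,\xi(W/t)$, where $0\le\xi\in C_c^\infty(1/2,4)$ equals one on $[1,2]$. This yields

$$\int\chi\,\xi(W/t)\frac{\delta V}{(z+\delta)^{3/2}}\lesssim|\mathcal L|+\sqrt t\,\Big(|\mathcal L|+t^{-1}\int_{\mathcal L}|\nabla W|\Big)\lesssim\sqrt t.$$

On the set in (4.9), the integrand is $\gtrsim t/\sqrt\delta$. □

*Proof of Theorem 4.1* First let $\varepsilon>0$. Lemma 4.2, applied with $r/4$, gives (4.1a) on $\mathcal I\cap\omega'$. By continuity, it extends to $\overline{\mathcal I}\cap\omega'$.

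Take $\mathcal K=\overline{\omega'}$, and let $x\in\omega'\setminus\mathcal E_r$ with $\operatorname{dist}(x,\mathcal S)<r$. By (4.7) and (3.7), there is $t_j=2^jr$ with $0\le j\lesssim|\log r|$ such that

$$t_j\le W(x)\le2t_j,\qquad V(x)\ge t_j/2.$$

If $w(x)<r^3$, then $z(x)\le r^3+2\varepsilon t_j$ by (3.6). Lemma 4.4 and $|\log r|\le|\log\varepsilon|$ give

$$\big|\{x\in\omega'\mid\operatorname{dist}(x,\mathcal S)<r,\ w(x)<r^3\}\big|\lesssim r+\sum_j\big(2^{-j/2}r+\sqrt\varepsilon\big)\lesssim r+r_\varepsilon\lesssim r. \tag{4.10}$$

This contains (4.1b).

Suppose now only that $w(x')<r^3$ for some $x'\in B_r(x)$. Then (3.6) and (4.7) give $z(x')\lesssim r^3+\varepsilon t_j\lesssim r^2t_j$. Since $|\nabla\sqrt z|\le\sqrt W\lesssim\sqrt{t_j}$ on $B_r(x)$, we also have $z(x)\lesssim r^2t_j$. By Lemma 4.4, each $j$ contributes a set of measure $\lesssim r$. Hence

$$\big|\{x\in\omega'\mid\operatorname{dist}(x,\mathcal I)<r,\ \inf\nolimits_{B_r(x)}w<r^3\}\big|\lesssim r|\log r|, \tag{4.11}$$

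which contains (4.1c).

Finally, we fix $r\in(0,\bar r]$ and let $\varepsilon\to0$. By (3.6) and (3.7), $|w_\varepsilon-z_\varepsilon|\lesssim\varepsilon$ locally. Thus (2.6) and Lemma 2.1 show that $w_\varepsilon\to w_0$ locally uniformly. In particular, each point of $\mathcal I_0\cap\omega_2$ lies in $\mathcal I_\varepsilon$ for all small $\varepsilon$, and (4.1a) passes to the limit. Likewise, each point of the sets in (4.1b) and (4.11) for $\varepsilon=0$ belongs to the corresponding sets for all small $\varepsilon>0$. Fatou's lemma completes the proof. □

For sets of finite perimeter and the reduced boundary $\partial^*\mathcal A$, we refer to [2]. We denote the $(n-1)$-dimensional Hausdorff measure by $\mathcal H^{n-1}$.

**Theorem 4.5** *Let $\varepsilon=0$, and let the assumptions of Theorem 4.1 hold. Then $|\mathcal F|=0$, the upper box dimension of $\mathcal F\cap\omega'$ is at most $n-1$, and $\mathcal A$ has locally finite perimeter in $\omega$. The multiplier has the form*

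$$\sigma=\alpha f\,1_{\mathcal A}\,dx+\sigma_{\mathcal F}\quad\text{in }\omega,$$

*where $\sigma_{\mathcal F}\ge0$ is concentrated on $\mathcal F$. For all Borel sets $E\subset\omega'$,*

$$\sigma_{\mathcal F}(E)\gtrsim\mathcal H^{n-1}(E\cap\partial^*\mathcal A). \tag{4.12}$$

*Proof* The first two assertions follow from (4.1c), since $\omega'$ is arbitrary. The functions $\min(1,\operatorname{dist}(\cdot,\mathcal I)/r)$ converge to $1_{\mathcal A}$ a.e. as $r\to0$. By (4.1b), their gradients are bounded in $L^1(\omega')$. Hence $1_{\mathcal A}\in BV(\omega')$. The decomposition holds because $\sigma=0$ on $\mathcal I$, $\sigma=\alpha f$ in the interior of $\mathcal A$, and $|\mathcal F|=0$.

By Lemma 3.4, $\varepsilon\sigma_\varepsilon\to0$ in $L^1_{\rm loc}(\omega_2)$. Therefore $\sigma_\varepsilon\to\sigma$ in distributions by (2.4), and $W_\varepsilon\to W_0:=\Delta w+Kw$ weakly$^*$ in $L^\infty_{\rm loc}(\omega_2)$. From (3.7) we get $|\Delta W_0-\alpha^{-1}\sigma|\lesssim1$. Also, $W_0=0$ a.e. on $\mathcal A$, because $w\in H^2_{\rm loc}(\omega)$ vanishes there.

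Let $x\in\mathcal F\cap\omega'$. Passing to the limit in (4.6) gives $\langle W_0\rangle_{B_{\Theta r}(x')}\ge2r$ for all $x'\in B_r(x)$. Formula (4.5) holds a.e. for $W_0$, and integrating it over $\mathcal A\cap B_r(x)$ yields

$$r\,|\mathcal A\cap B_r(x)|\lesssim r^2\big(\sigma(B_{(\Theta+1)r}(x))+r^n\big).$$

At a point $x\in\partial^*\mathcal A\cap\omega'$, the set $\mathcal A$ has density $1/2$. Hence $x\in\mathcal F$ and $\liminf_{r\to0}r^{1-n}\sigma(B_r(x))\gtrsim1$. A Radon measure whose upper $(n-1)$-density is at least $t$ on a Borel set dominates $t\mathcal H^{n-1}$ on that set [2, Theorem 2.56]. This proves (4.12). □

*Remark 4.6* If the free boundary is a smooth hypersurface separating $\mathcal I$ from the interior of $\mathcal A$, then (4.12) bounds the surface density of the multiplier from below. Under (A1) and (A2), strict complementarity on such a boundary is therefore automatic.

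*Remark 4.7* We do not know whether the logarithms in $r_\varepsilon$ and in (4.1c) are needed. For $\varepsilon>0$, no assertion is made about scales below $C_*r_\varepsilon$.

## 5 A posteriori approximation of the coincidence set

Let $y_\ell,u_\ell\in L^2(\Omega)$ be arbitrary approximations of $y$ and $u$, for instance finite element solutions on an adaptively generated mesh. We set

$$e_\ell:=\|y-y_\ell\|_{0,\Omega}+\|u-u_\ell\|_{0,\Omega}.$$

This is the kind of error that residual-type estimators address. For a threshold $t>0$, we define the computable set

$$\mathcal A_\ell^t:=\{x\in\omega\mid D_\ell(x)\le t\},\qquad D_\ell:=|y_\ell-\psi|+|u_\ell-A\psi|. \tag{5.1}$$

In contrast to [12], the control enters here with weight one instead of $\varepsilon$. The reason is that, for a cubic gap, $u-A\psi$ detaches linearly from zero.

**Theorem 5.1** *Under the assumptions of Theorem 4.1, there is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and all $t>0$ with $t\ge r_\varepsilon$,*

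$$|\omega'\cap(\mathcal A\,\triangle\,\mathcal A_\ell^t)|\lesssim t+t^{-2}e_\ell^2. \tag{5.2}$$

*In particular, if $E_\ell>0$ satisfies $e_\ell\lesssim E_\ell$, the choice $t=E_\ell^{2/3}+r_\varepsilon$ gives*

$$|\omega'\cap(\mathcal A\,\triangle\,\mathcal A_\ell^t)|\lesssim E_\ell^{2/3}+r_\varepsilon. \tag{5.3}$$

The proof combines the thresholding argument of Nochetto [16] with the following estimate for $D:=|y-\psi|+|u-A\psi|$.

**Lemma 5.2** *For $\varepsilon$ and $t$ as in Theorem 5.1,*

$$|\omega'\cap\mathcal I\cap\{D\le2t\}|+|\omega'\cap\mathcal A\cap\{D>t/2\}|\lesssim t.$$

*Proof* Let $\varepsilon>0$. From (2.6), $Az=K'z-V$ and $0<z\le V$, we obtain

$$V\lesssim D+\varepsilon,\qquad D\lesssim V+\varepsilon.$$

On the first set, therefore, $W=V<r:=Ct$ for a constant $C\ge C_0$. If $r\le\bar r$, this set lies in $\mathcal E_r$ by (4.7). Otherwise its bound is trivial.

On the second set, $W\ge V\gtrsim r_\varepsilon$, so that $W>\sqrt\varepsilon$ if $\varepsilon_0$ is small. This set thus lies in $\mathcal S\cap\mathcal A$. By (4.10) with $r=C_0r_\varepsilon$, its measure is $\lesssim r_\varepsilon$.

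For $\varepsilon=0$, the second set has measure zero, since $w=0$ and $Aw=0$ a.e. on $\mathcal A$. By Lemma 2.1, $D_\varepsilon\to D_0$ a.e. along a sequence $\varepsilon\to0$. Almost every point of the first set hence lies eventually in $\mathcal I_\varepsilon\cap\{D_\varepsilon\le4t\}$, and Fatou's lemma applies. □

*Proof of Theorem 5.1* A point of $\omega'\cap(\mathcal A\,\triangle\,\mathcal A_\ell^t)$ either belongs to one of the two sets in Lemma 5.2 or satisfies $|D-D_\ell|\ge t/2$. Since $\|D-D_\ell\|_{0,\omega'}\le e_\ell$, Chebyshev's inequality gives (5.2), and (5.3) follows. □

**Corollary 5.3** *Under the same assumptions, the coincidence sets of the Lavrentiev regularizations converge locally in measure to that of the state constrained problem, and*

$$|\omega'\cap(\mathcal A_\varepsilon\,\triangle\,\mathcal A_0)|\lesssim\|u_\varepsilon-u_0\|_{0,\Omega}^{2/3}+r_\varepsilon.$$

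*Proof* Take $(y_\ell,u_\ell)=(y_0,u_0)$ and $t=\|u_\varepsilon-u_0\|_{0,\Omega}^{2/3}+r_\varepsilon$. Apply (5.2) with the parameters $\varepsilon$ and $0$, and use Lemma 2.1. □

A bound in the maximum norm gives inclusions, in analogy with the barrier sets for second order problems in [17].

**Theorem 5.4** *In the setting of Theorem 4.1, let $w_\ell\in C(\omega)$ and $\delta>0$ satisfy $|w-w_\ell|\le\delta$ in $\omega$. Suppose that $r:=\max\{(3C_*\delta)^{1/3},C_*r_\varepsilon\}\le\bar r$, and set*

$$\mathcal A_\ell^+:=\{x\in\omega\mid w_\ell(x)\le\delta\},\qquad\mathcal A_\ell^-:=\{x\in\omega'\mid B_r(x)\subset\mathcal A_\ell^+\}.$$

*Then*

$$\mathcal A_\ell^-\subset\mathcal A\subset\mathcal A_\ell^+,\qquad|(\omega'\cap\mathcal A_\ell^+)\setminus\mathcal A_\ell^-|\lesssim\delta^{1/3}+r_\varepsilon. \tag{5.4}$$

*Proof* The second inclusion is immediate. On $\mathcal A_\ell^+$ we have $w\le2\delta<r^3/C_*$, so (4.1a) gives the first one. If $x\in(\omega'\cap\mathcal A_\ell^+)\setminus\mathcal A_\ell^-$, then $w(x)<r^3$, and $B_r(x)$ contains a point with $w_\ell>\delta$. That point lies in $\mathcal I$. Hence $x$ belongs to the set in (4.1b). □

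*Remark 5.5* The threshold in (5.3) involves none of the constants of Theorem 4.1, whereas $\mathcal A_\ell^-$ requires an upper bound for $C_*$. For the discretization of Hoppe and Kieweg, their Theorem 5.1 allows $E_\ell^2=\eta_\ell^2+osc_\ell^2(u^d)+e_{c,\ell}$ in the notation of [12]. The consistency error $e_{c,\ell}$ still has to be bounded separately. Computable error bounds for related state constrained problems are given in [18]. A priori bounds can be used as well: for $r_\varepsilon\lesssim h^{2/3}$, an error $e_\ell=O(h)$ in terms of the mesh size $h$ determines $\mathcal A\cap\omega'$ up to a set of measure $O(h^{2/3})$.

## 6 Examples

We conclude with two problems whose solutions are known. In both of them,

$$\Omega=(-1,1)^2,\qquad\Gamma_D=\emptyset,\qquad c=\alpha=1,\qquad u^d=0,\qquad\varepsilon=0,$$

and (A1) holds with $\hat u=-1$.

*Example 1* (Sharpness of the exponents) Let $\psi=0$, and let $w=w(x_1)$ vanish for $x_1\le0$. On a short interval $[0,x_*]$, let $w$ solve

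$$w''''-2w''+2w=-1,\qquad w(0)=w'(0)=w''(0)=0,\quad w'''(0)=6.$$

Continue $w$ as a smooth positive function that is constant near $x_1=1$. Set

$$y:=-w,\qquad u:=-Aw,\qquad p:=Aw,\qquad\sigma:=1_{\{x_1<0\}}\,dx+6\,\mathcal H^1|_{\{x_1=0\}},\qquad y^d:=\sigma-Lw.$$

The singular parts in $y^d$ cancel. Thus $y^d$ is smooth, and $f=y^d=1$ in $\omega:=\Omega\cap\{x_1<x_*\}$. The optimality conditions hold, so $(y,u)$ is the solution.

As $x_1\downarrow0$, we have $w\sim x_1^3$ and $D\sim6x_1$. Hence the powers of $r$ in (4.1a) and (4.1b), the dimension in Theorem 4.5, and the exponent $1/3$ in (5.4) are optimal. Both terms in (5.2) occur as well. The exact solution gives a symmetric difference of order $t$. Adding $2t$ to the control on a subset of $\mathcal A\cap\omega'$ of measure $e_\ell^2/(4t^2)$ misclassifies that subset.

*Example 2* (Failure without the sign condition) Let $y^d=0$ and $\psi=x_1^4$. The solution is $y=u=0$, so that $w=x_1^4$, while

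$$f=-24+24x_1^2-2x_1^4<0\quad\text{in }\Omega.$$

Here $\sup_{B_r(0)}w=r^4$, and the set $\{0<w<r^3\}$ has measure of order $r^{3/4}$ in every fixed neighborhood of the origin. Both (4.1a) and (4.1b) fail. Thus (2.2) cannot be replaced by the condition $f\ne0$.
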